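# Out-of-sample analysis of the stochastic dual dynamic programming method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Dual Dynamic Programming (SDDP) method, run on a Sample Average Approximation (SAA) of a multistage linear program, is known to reach an optimal policy of the SAA problem in finitely many iterations. We study the cost of its output on the true problem. We assume stagewise independent data, bounded states of dimension $d$ and Lipschitz stage value functions.

We first give a fixed three-stage problem, with a fixed tie-breaking rule, on which the limiting SDDP policy is inconsistent. We then show that a policy based on inner approximations, built from the trial states of the same run, is free of this defect. If basic dual solutions are used, it also becomes optimal for the SAA problem in finitely many iterations. With $T$ stages and $N$ samples per stage, its expected optimality gap for the true problem is $O(T(N^{-1/2}+N^{-2/d}))$ from iteration $TN$ on, with an extra logarithm if $d=4$. The constant depends only on $d$ and on the state and Lipschitz bounds. For $T\ge3$, and apart from that logarithm, this order is the best possible in the worst case for policies that learn about later stages only from the record of the run.

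*Keywords:* Stochastic programming; SDDP algorithm; Sample Average Approximation; inner approximations; out-of-sample performance

## 1. Introduction

This paper asks how well a policy computed by the SDDP method performs on the problem from which the sample was drawn. We consider programs

$$
\operatorname{Min}\ \mathbb E\Big[\sum_{t=1}^T c_t^{\mathsf T}x_t\Big]\quad\text{s.t.}\quad B_ts_{t-1}+A_tx_t=b_t,\quad x_t\ge0,\quad s_t=S_tx_t,\quad t=1,\dots,T. \tag{1.1}
$$

The data $\xi_t=(c_t,A_t,B_t,b_t)$ are independent across stages, $\xi_1$ is deterministic, and $x_t$ is a function of the history $\xi_{[t]}$. The fixed matrix $S_t$ extracts the *state* $s_t\in\mathbb R^d$ passed to the next stage, and $s_0=0$. The distributions may be continuous.

The SDDP method is due to Pereira and Pinto [14]. Shapiro [17] analyzed it in the following form. An SAA problem is generated first, and the forward steps then subsample its scenarios. The main result of that paper, [17, Proposition 3.1], states that if basic dual solutions are used, then w.p.1 the forward step eventually defines an optimal policy *for the SAA problem* (see also [16]). Later work extended convergence to convex problems [6] and bounded the number of iterations [5,8,19]. Leclère [9] recently obtained bounds for random sampling that are polynomial in $T$.

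In these results the policy is evaluated under the distribution that drives the forward steps. In particular, the treatment of SAA backward steps in [9] draws the forward scenarios from the true distribution. Out-of-sample guarantees are also available for other data-driven models [13,20]; the one in [20] concerns an exact solution of distributionally robust dynamic programming equations. The situation in [17] is different. The cuts become exact at states reached on the sampled tree, while the policy is applied at states outside that tree.

We strengthen [17, Proposition 3.1] so that its conclusion covers the true problem. The price is a pair of boundedness and Lipschitz assumptions, (A1) and (A2) below, and a change in how the policy is read off the run. The forward and backward steps stay the same. For real $n\ge1$ define the nonincreasing function

$$
r_d(n):=\begin{cases}n^{-1/2},& d\le3,\\ n^{-1/2}(2+\ln n),& d=4,\\ n^{-2/d},& d\ge5.\end{cases}
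$$

Our results are the following.

- The usual cutting plane policy admits no such guarantee. For one fixed problem and tie-breaking rule, with probability at least $0.4$ it ends up optimal for the SAA problem while its true optimality gap tends to one as $N\to\infty$ (Theorem 3.1).
- The policy defined by inner approximations at the same trial states keeps the finite convergence property. Its expected true gap is $O(Tr_d(N))$ from iteration $TN$ on, for fixed $d$ and fixed constants in (A1) and (A2). The tree has $N^{T-1}$ scenarios (Theorem 4.1).
- For $T\ge3$, no policy based on the record of the run has a better worst-case order, except possibly for the logarithm at $d=4$ (Theorem 5.1).

The inner policy itself is not new. It was proposed by Philpott, de Matos and Finardi [15], and Lipschitz versions of inner approximations appear in [1,10,19]. It is known that its cost is at most the associated upper bound, under the distribution used to compute that bound [10,12,15]. To our knowledge, its rate under the true distribution, the lower bound, and the inconsistency of the cutting plane policy have not been established before.

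Section 2 describes the method. Section 3 gives the three-stage example, Section 4 the main theorem, and Section 5 the lower bound. Section 6 discusses the scope of the results.

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $[a]_+:=\max\{a,0\}$. Lipschitz constants refer to $\|\cdot\|$. The symbol $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

## 2. The SDDP method

Let $\xi_t$ take values in a set $\Xi_t$. For a convex function $f:\mathbb R^d\to\mathbb R$ and $\xi=(c,A,B,b)\in\Xi_t$, consider the stage problem

$$
\phi_t(s,\xi;f):=\inf\{c^{\mathsf T}x+f(S_tx):\ Bs+Ax=b,\ x\ge0\}. \tag{2.1}
$$

Its value is convex in $s$ and monotone in $f$, and adding a constant to $f$ adds the same constant to the value. Fix $R,L>0$ and $L_2,\dots,L_T\in[0,L]$, and put $L_{T+1}:=0$. Let $\mathcal C_t$ be the set of convex $L_t$-Lipschitz functions on $\mathbb R^d$. We assume the following throughout.

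**(A1)** There are compact convex sets $\mathcal S_t\subset[-R,R]^d$, with $\mathcal S_0=\{0\}$, such that $\phi_t(\cdot,\cdot\,;0)$ is bounded on $\mathcal S_{t-1}\times\Xi_t$. For $(s,\xi)$ in this set, every feasible point of (2.1) has $S_tx\in\mathcal S_t$.

**(A2)** For $t\ge2$ there is an open set containing $\mathcal S_{t-1}$ on which $\phi_t(\cdot,\xi;f)$ is finite and $L_t$-Lipschitz, for all $\xi\in\Xi_t$ and $f\in\mathcal C_{t+1}$.

Suppose, for example, that $A_t$ is deterministic, $c_t$ and $B_t$ are bounded, and (2.1) is feasible for all $\xi\in\Xi_t$ on a fixed neighborhood of $\mathcal S_{t-1}$. Then, given (A1), Hoffman's error bound [7] yields (A2) with suitable constants.

For each $t\ge2$ let $\xi_t^1,\dots,\xi_t^N$ be an i.i.d. sample of $\xi_t$, with independent samples at different stages. Define

$$
H_tf(s):=\mathbb E[\phi_t(s,\xi_t;f)],\qquad \widetilde H_tf(s):=\frac1N\sum_{j=1}^N\phi_t(s,\xi_t^j;f).
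$$

The cost-to-go functions of the true and SAA problems are $\mathcal Q_t=H_t\mathcal Q_{t+1}$ and $\widetilde{\mathcal Q}_t=\widetilde H_t\widetilde{\mathcal Q}_{t+1}$ on $\mathcal S_{t-1}$, starting from zero at $T+1$. By induction they are convex and $L_t$-Lipschitz there. We extend each such function $F$ to $\mathbb R^d$ by $y\mapsto\min_{s\in\mathcal S_{t-1}}\{F(s)+L_t\|y-s\|\}$. This is its largest $L_t$-Lipschitz extension, and it belongs to $\mathcal C_t$.

Let $\vartheta^*$ and $\tilde\vartheta$ be the optimal values of the true and SAA problems. Let $J(\pi)$ and $\widetilde J(\pi)$ be the expected costs of a policy $\pi$ in these problems. We use the standard inequality

$$
\mathbb E[\tilde\vartheta]\le\vartheta^*. \tag{2.2}
$$

Indeed, $\widetilde{\mathcal Q}_{t+1}$ is independent of the sample of stage $t$, and the expectation of an infimum is at most the infimum of the expectations. Backward induction therefore gives $\mathbb E[\widetilde{\mathcal Q}_t(s)]\le\mathcal Q_t(s)$, and the same argument at the first stage gives (2.2).

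Polyhedral functions $f_2,\dots,f_T$ and $f_{T+1}=0$ define a *greedy policy*, which at stage $t$ solves (2.1) with $s=s_{t-1}$, $\xi=\xi_t$ and $f=f_{t+1}$. We assume that the solutions returned by the solver are fixed measurable functions of the linear program, and that a repeated cut is stored only once.

Iteration $k=0,1,\dots$ starts from functions $\mathfrak Q_t^k$, with $\mathfrak Q_{T+1}^k=0$. Their greedy policy $\bar\pi^k$ is called the *outer policy*.

The *forward step* draws $M\ge1$ scenarios of the SAA problem, uniformly and independently of each other and of the past. It applies $\bar\pi^k$ along them. The states obtained are the *trial states*.

The *backward step* runs through $t=T,\dots,2$. At each new trial state of stage $t-1$ it averages $N$ optimal dual solutions to obtain a supporting plane (a *cut*) of $\widetilde H_t\mathfrak Q_{t+1}^{k+1}$. The function $\mathfrak Q_t^{k+1}$ is the maximum of all cuts of stage $t$ computed so far. The initial functions $\mathfrak Q_t^0:=0$ are used only in the first forward step and are not kept as cuts.

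By (A2) and backward induction, all cuts of stage $t$ belong to $\mathcal C_t$. Hence, for $k\ge1$,

$$
\mathfrak Q_t^k\in\mathcal C_t,\qquad \mathfrak Q_t^k\le\mathfrak Q_t^{k+1}\le\widetilde{\mathcal Q}_t\quad\text{on }\mathbb R^d. \tag{2.3}
$$

Moreover, at every stage $t-1$ trial state $s$ of iteration $k\ge0$,

$$
\mathfrak Q_t^{k+1}(s)\ge\widetilde H_t\mathfrak Q_{t+1}^{k+1}(s). \tag{2.4}
$$

## 3. Three-stage programs

Three stages suffice to separate optimality on the sampled tree from good performance on the true problem. Let $\omega$ be uniform on $[0,1]^5$, $\eta$ uniform on $[0,1]$, and $\zeta$ uniform on $\{-1,1\}$, all independent.

At the first stage we choose the state $w\in[0,1]$ at no cost. At the second stage we observe $\omega$, choose $u\in[0,2-w]$, and move to the state $(y,z,v)\in\mathbb R^7$ given by

$$
z=1+u,\qquad y=z\omega,\qquad v=u+3w-\tfrac72.
$$

This costs $(3-\frac12|\omega|^2)z$. At the third stage we observe $(\eta,\zeta)$ and pay

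$$
\sum_{l=1}^5[y_l-\eta z]_++(100\zeta-3)z+2[v]_+.
$$

With auxiliary variables this is a problem of the form (1.1) with bounded data. It satisfies (A1) and (A2) with $d=7$, since the second stage is feasible and has a Lipschitz value for $w<2$.

Given $\omega$, the expectation of $[y_l-\eta z]_+$ is $z\omega_l^2/2$. The expected total cost is therefore $2\mathbb E[v]_+$, and $\vartheta^*=0$. Since $v\le1/2$, no choice of $w$ and $u$ costs more than one.

**Theorem 3.1.** *Apply the SDDP method to this problem with any $M\ge1$, and let the solver return the largest optimal $w$ at the first stage. There is an absolute constant $C$ such that, for all sufficiently large $N$, the following holds with probability at least $0.4$. For all sufficiently large $k$, the policy $\bar\pi^k$ is optimal for the SAA problem and*

$$
J(\bar\pi^k)-\vartheta^*\ge1-CN^{-1/4}.
$$

**Proof.** Let $F_N$ be the empirical distribution function of $\eta^1,\dots,\eta^N$. Put $G(a):=\int_0^aF_N$, and let $\bar\zeta$ be the sample mean of $\zeta$. W.p.1 no $\eta^i$ equals a coordinate of any $\omega^j$. Then $\widetilde H_30$ is differentiable at every state $(z\omega^j,z,v)$ with $z\ge1$ and $v<0$. The cut at such a state depends only on $j$ and equals

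$$
\ell_j(y,z,v)=\sum_{l=1}^5\big[zG(\omega_l^j)+F_N(\omega_l^j)(y_l-z\omega_l^j)\big]+(100\bar\zeta-3)z.
$$

Suppose that all trial states so far have $v<0$, and let $I$ be the set of indices $j$ drawn so far at stage two. Then $\mathfrak Q_3=\max_{j\in I}\ell_j$. The second stage objective is $(1+u)m_I(\omega)$, where

$$
m_I(\omega):=100\bar\zeta-\tfrac12|\omega|^2+\max_{j\in I}\sum_{l=1}^5\big[G(\omega_l^j)+F_N(\omega_l^j)(\omega_l-\omega_l^j)\big].
$$

With the rest of the sample fixed, $m_I(\omega^j)$ is a piecewise affine function of $\omega^j$ minus $\frac12|\omega^j|^2$. Hence w.p.1 $m_I(\omega^j)\ne0$ for all $j$ and all nonempty $I$. Minimizing over $u$ gives, for $w<2$,

$$
\widetilde H_2\mathfrak Q_3(w)=\frac1N\sum_{j=1}^Nm_I(\omega^j)-(2-w)D_I,\qquad D_I:=\frac1N\sum_{j=1}^N[-m_I(\omega^j)]_+. \tag{3.1}
$$

This function is affine, so it coincides with its cut. It increases with $I$, so it is the current $\mathfrak Q_2$ on $[0,1]$.

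We claim that no trial state ever has $v\ge0$. In iteration $0$ the second stage cost is strictly increasing in $u$, so $u=0$ and $v\le-1/2$. In a later iteration, by induction, (3.1) applies and there are two cases.

- If $D_I>0$, then $w=0$ and $v\le-3/2$.
- If $D_I=0$, then $w=1$ and all $m_I(\omega^j)$ are positive. Thus $u=0$ and $v=-1/2$.

This proves the claim. W.p.1 eventually $I=\{1,\dots,N\}$, and we write $m$ for the corresponding function $m_I$.

Let $\kappa:=\sup_{a\in[0,1]}|F_N(a)-a|$. Replacing $F_N(a)$ by $a$ and $G(a)$ by $a^2/2$ changes each of the five terms in $m$ by at most $2\kappa$. Hence

$$
\Big|\,m(\omega)-100\bar\zeta+\tfrac12\min_j|\omega-\omega^j|^2\Big|\le10\kappa. \tag{3.2}
$$

Consider the event that $\kappa\le2N^{-1/2}$ and $0.2<\sqrt N\bar\zeta\le4$. The first condition has probability at least $1-2e^{-8}$ by the Dvoretzky–Kiefer–Wolfowitz inequality [11]. The second is independent of the first, and its probability tends to a number above $0.42$ by the Central Limit Theorem. So the event has probability at least $0.4$ for large $N$.

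On this event (3.2) gives $m(\omega^j)>0$ for every $j$. The limiting policy therefore takes $w=1$, and takes $u=0$ at every sample point. The SAA cost of stages two and three at $\omega^j$ is $(1+u)m(\omega^j)+2[v]_+$, so this policy is optimal for the SAA problem.

On the other hand, (3.2) gives $m(\omega)<0$ whenever $\min_j|\omega-\omega^j|^2>840N^{-1/2}$. For such $\omega$ the unique decision is $u=1$, which gives $2[v]_+=1$. The remaining $\omega$ lie in $N$ balls of radius $29N^{-1/4}$ in $\mathbb R^5$, whose total volume is at most $CN^{-1/4}$. ∎

**Remark 1.** The first stage and its tie-breaking rule only postpone the choice $w=1$. If $M\ge2N\ln N$, we can fix $w=1$ instead. Iteration $0$ then draws every index with probability at least $1-1/N$. The same conclusion follows, and no tie-breaking rule is involved.

## 4. Multistage programs

In the example, the cuts understate the cost of states that were never visited, and the outer policy moves to those states. An inner approximation errs in the opposite direction.

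Let $\mathcal T_t^k$ be the set of stage $t$ trial states of iterations $0,\dots,k$. Put $\mathfrak U_{T+1}^k:=0$. For $t=T,\dots,2$ compute the *inner values* $v_t^k(z):=\widetilde H_t\mathfrak U_{t+1}^k(z)$ for $z\in\mathcal T_{t-1}^k$, and set

$$
\mathfrak U_t^k(s):=\min\Big\{\sum_z\lambda_zv_t^k(z)+L_t\Big\|s-\sum_z\lambda_zz\Big\|:\ \lambda\ge0,\ \sum_z\lambda_z=1\Big\}. \tag{4.1}
$$

The greedy policy $\hat\pi^k$ of these polyhedral functions is called the *inner policy*. We denote its first stage value by $\bar\vartheta_k:=\phi_1(0,\xi_1;\mathfrak U_2^k)$.

The construction is needed only once, when the run is stopped. It solves no more linear programs than the backward steps have already solved.

By backward induction, $\mathfrak U_t^k\in\mathcal C_t$ and $\mathfrak U_t^{k+1}\le\mathfrak U_t^k$. Thus $\bar\vartheta_k$ is nonincreasing in $k$. Since $\widetilde H_t\mathfrak U_{t+1}^k$ is convex and $L_t$-Lipschitz on $\mathcal S_{t-1}$, formula (4.1) gives

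$$
\mathfrak U_t^k\ge\widetilde H_t\mathfrak U_{t+1}^k\ \text{ on }\mathcal S_{t-1},\quad\text{with equality on }\mathcal T_{t-1}^k. \tag{4.2}
$$

Define the random variables

$$
\Delta_t:=\sup\{H_tf(s)-\widetilde H_tf(s):\ s\in\mathcal S_{t-1},\ f\in\mathcal C_{t+1}\},
$$

which depend on the sample but not on the run. Apply $\hat\pi^k$ to the true process, with the sample and the run held fixed. By (4.2),

$$
\mathbb E\big[c_t^{\mathsf T}x_t+\mathfrak U_{t+1}^k(s_t)\mid\xi_{[t-1]}\big]=H_t\mathfrak U_{t+1}^k(s_{t-1})\le\mathfrak U_t^k(s_{t-1})+\Delta_t.
$$

For the SAA process the same holds without $\Delta_t$. Summing over $t$, as in [10,15,20], we obtain for every $k$

$$
\widetilde J(\hat\pi^k)\le\bar\vartheta_k,\qquad J(\hat\pi^k)\le\bar\vartheta_k+\sum_{t=2}^T\Delta_t. \tag{4.3}
$$

### 4.1. Convergence properties of the inner policy

**Theorem 4.1.** *Suppose that (A1) and (A2) hold, and let $N,M\ge1$.*

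*(i) If basic optimal dual solutions are used in the backward steps, then w.p.1, for all sufficiently large $k$, the policy $\hat\pi^k$ does not depend on $k$, it is optimal for the SAA problem, and $\bar\vartheta_k=\tilde\vartheta$.*

*(ii) For any choice of optimal dual solutions and every integer $K\ge T$,*

$$
\mathbb E\Big[\sup_{k\ge K}J(\hat\pi^k)\Big]-\vartheta^*\le C_d\,LR\,T\,\big[r_d(N)+r_d(K/T)\big], \tag{4.4}
$$

*where the expectation is over the sample and the forward scenarios. In particular, the expected true optimality gap is at most $2C_dLRT\,r_d(N)$ under any rule that stops the run at or after iteration $TN$. The same bound holds for the limiting policy in (i).*

The proof of (ii) uses three lemmas. After a change of units we may assume that $L=R=1$. Put $q:=\max\{d,4\}$, so that $n^{-2/q}\le r_d(n)$.

The first lemma is Dudley's chaining argument [3], written for martingales. Let $\mathcal C^0$ be the set of convex 1-Lipschitz functions on $[-1,1]^d$ that vanish at the origin. Bronshtein's theorem [2] states that $\mathcal C^0$ can be covered by $\exp(C_d\varepsilon^{-d/2})$ balls of radius $\varepsilon$ in the uniform norm. On $[-1,1]^d\times\mathcal C^0$ we use the metric $\rho((s,f),(s',f')):=\|s-s'\|+\sup|f-f'|$.

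**Lemma 4.2.** *Let $\Theta$ be a nonempty subset of $[-1,1]^d\times\mathcal C^0$. For each $\theta\in\Theta$, let $Z_1(\theta),\dots,Z_n(\theta)$ be martingale differences with respect to a common filtration. Suppose that $|Z_i(\theta)-Z_i(\theta')|\le2\rho(\theta,\theta')$. Then*

$$
\mathbb E\Big[\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^nZ_i(\theta)\Big]\le C_d\,r_d(n).
$$

**Proof.** Write $\bar Z:=n^{-1}\sum_iZ_i$ and $\varepsilon_l:=4\cdot2^{-l}$. Choose $\varepsilon_l$-nets $\Theta_l\subset\Theta$ with $\ln|\Theta_l|\le C_d\varepsilon_l^{-d/2}$. The diameter of $\Theta$ is at most $4$, so $\Theta_0$ can be a single point, at which $\bar Z$ has mean zero.

Link each point of $\Theta_l$ to a nearest point of $\Theta_{l-1}$. Along a link, each $Z_i$ changes by at most $4\varepsilon_l$. By the Azuma–Hoeffding bound, the change of $\bar Z$ is sub-Gaussian with variance parameter $16\varepsilon_l^2/n$. Its expected maximum over the links of level $l$ is therefore at most $4\varepsilon_l(2\ln|\Theta_l|/n)^{1/2}$. Consequently, for every $m$,

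$$
\mathbb E\big[\sup\bar Z\big]\le2\varepsilon_m+C_d\,n^{-1/2}\sum_{l=1}^m\varepsilon_l^{1-d/4}.
$$

Take the smallest $m$ with $\varepsilon_m\le n^{-2/q}$. The sum is bounded if $d\le3$, equals $m$ if $d=4$, and is at most $C_dn^{1/2-2/d}$ if $d\ge5$. ∎

In the next two lemmas we follow the first scenario of each iteration $i\ge1$. We denote its states by $s_t^i$ and its stage costs by $\gamma_t^i$.

**Lemma 4.3.** *For every $k\ge1$,*

$$
\mathbb E[\bar\vartheta_k]\le\frac1k\sum_{i=1}^k\mathbb E\big[\widetilde J(\bar\pi^i)\big]+C_d\,T\,r_d(k).
$$

**Proof.** Fix $t\ge2$. Let $\mathcal G_{i-1}$ be generated by the sample, the iterations before $i$, and the indices of the first scenario of iteration $i$ up to stage $t-1$. Let $s_t^{ij}$ and $\gamma_t^{ij}$ be the next state and the cost that $\bar\pi^i$ produces from $s_{t-1}^i$ under the data $\xi_t^j$. Given $\mathcal G_{i-1}$, the pair $(s_t^i,\gamma_t^i)$ is obtained by drawing $j$ uniformly. Hence, for fixed $f$,

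$$
Z_{ti}(f):=\frac1N\sum_{j=1}^Nf(s_t^{ij})-f(s_t^i),\qquad i=1,\dots,k,
$$

are martingale differences. They do not change when a constant is added to $f$. By Lemma 4.2, the variable $\Gamma_t:=\sup_{f\in\mathcal C_{t+1}}k^{-1}\sum_iZ_{ti}(f)$ has expectation at most $C_dr_d(k)$.

The decisions of $\bar\pi^i$ are feasible in the problems defining $\widetilde H_t\mathfrak U_{t+1}^k(s_{t-1}^i)$. The equality in (4.2) thus gives, for $i\le k$,

$$
\mathfrak U_t^k(s_{t-1}^i)\le\frac1N\sum_{j=1}^N\gamma_t^{ij}+\mathfrak U_{t+1}^k(s_t^i)+Z_{ti}(\mathfrak U_{t+1}^k).
$$

Also $\bar\vartheta_k\le\gamma_1^i+\mathfrak U_2^k(s_1^i)$. Sum over $t$ and average over $i$. The averaged terms $Z_{ti}(\mathfrak U^k_{t+1})$ are bounded pathwise by $\Gamma_t$, so the dependence of $\mathfrak U_{t+1}^k$ on the scenarios causes no difficulty. Taking expectations completes the proof. ∎

It remains to bound the average in-sample cost of the outer policies. This auxiliary estimate follows the scheme of Efroni et al. [4] and Leclère [9], in which the gap is charged to increases of a bounded potential. We use a potential suited to convex functions.

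**Lemma 4.4.** *For every $k\ge T$,*

$$
\frac1k\sum_{i=1}^k\mathbb E\big[\widetilde J(\bar\pi^i)-\tilde\vartheta\big]\le C_d\,T\,(T/k)^{2/q}.
$$

**Proof.** For $t\ge2$ and $1\le i\le k$ put

$$
e_{ti}:=(\mathfrak Q_t^{i+1}-\mathfrak Q_t^i)(s_{t-1}^i),\qquad g_{ti}:=(\widetilde{\mathcal Q}_t-\mathfrak Q_t^i)(s_{t-1}^i),\qquad\Lambda:=\frac1k\sum_{i,t}\mathbb E[e_{ti}].
$$

We first check that $0\le e_{ti}\le g_{ti}\le4T$. Only the last inequality does not follow from (2.3). Let $\delta_t$ be the maximum of $\widetilde{\mathcal Q}_t-\mathfrak Q_t^1$ on $\mathcal S_{t-1}$. By (2.4), this difference is at most $\delta_{t+1}$ at a trial state of iteration $0$. It is 2-Lipschitz, so $\delta_t\le\delta_{t+1}+4$, and $\delta_{T+1}=0$.

By (2.3) and (2.4), $\mathfrak Q_t^i(s_{t-1}^i)+e_{ti}\ge\widetilde H_t\mathfrak Q_{t+1}^i(s_{t-1}^i)$. The right side is the conditional expectation of $\gamma_t^i+\mathfrak Q_{t+1}^i(s_t^i)$. Summing from stage $t$ on gives

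$$
\mathbb E\Big[\sum_{\tau\ge t}\gamma_\tau^i\Big]\le\mathbb E\big[\mathfrak Q_t^i(s_{t-1}^i)\big]+\sum_{\tau\ge t}\mathbb E[e_{\tau i}].
$$

The left side is at least $\mathbb E[\widetilde{\mathcal Q}_t(s_{t-1}^i)]$. Moreover, $\gamma_1^i+\mathfrak Q_2^i(s_1^i)\le\tilde\vartheta$. Therefore

$$
\frac1k\sum_i\mathbb E[g_{ti}]\le\Lambda\ \text{ for each }t,\qquad\frac1k\sum_i\mathbb E\big[\widetilde J(\bar\pi^i)-\tilde\vartheta\big]\le\Lambda. \tag{4.5}
$$

For a convex 1-Lipschitz function $f$ on $\mathbb R^d$, define its Moreau envelope and a potential by

$$
f^\circ(y):=\min_x\{f(x)+\tfrac12|x-y|^2\},\qquad\Psi(f):=\int_{[-3,3]^d}f^\circ(y)\,dy.
$$

The potential is monotone, and $\Psi(f+\theta)=\Psi(f)+6^d\theta$ for constants $\theta$.

Let $f\le h$ be two such functions with $h(s)-f(s)=e$ at some $s\in[-1,1]^d$. Take $p\in\partial h(s)$ and $y=s+p+w$. The subgradient inequality gives $h^\circ(y)\ge h(s)+p^{\mathsf T}w+\frac12|p|^2$. Choosing $x=s$ gives $f^\circ(y)\le f(s)+\frac12|p+w|^2$. Thus $h^\circ(y)-f^\circ(y)\ge e-\frac12|w|^2$. Integrating over $|w|^2\le\min\{1,e\}$, we get

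$$
e\min\{1,e\}^{d/2}\le C_d\,[\Psi(h)-\Psi(f)]. \tag{4.6}
$$

Fix $t$ and $\theta>0$, and apply (4.6) to consecutive functions $f_i:=\max\{\mathfrak Q_t^i,\widetilde{\mathcal Q}_t-\theta\}$. They increase with $i$ and lie between $\widetilde{\mathcal Q}_t-\theta$ and $\widetilde{\mathcal Q}_t$. If $g_{ti}\le\theta$, then $(f_{i+1}-f_i)(s_{t-1}^i)=e_{ti}$. Hence, pathwise,

$$
\sum_{i:\ g_{ti}\le\theta}e_{ti}\min\{1,e_{ti}\}^{q/2}\le C_d\,\theta. \tag{4.7}
$$

With $\theta=4T$, this shows that the terms $e_{ti}>1$ sum to at most $C_dT$.

For the other terms put $a:=(T/k)^{2/q}\le1$. Let $m=m(i)$ be the smallest nonnegative integer with $g_{ti}\le2^m4Ta$. Then $2^ma\le a+g_{ti}/(2T)$. Use the inequality $e\le b+b^{-q/2}e^{1+q/2}$ with $b=2^ma$, and apply (4.7) with $\theta=2^m4Ta$ to each value of $m$. This gives

$$
\sum_ie_{ti}\le C_dT+ka+\frac1{2T}\sum_ig_{ti}+C_d\,Ta^{1-q/2}\sum_{m\ge0}2^{m(1-q/2)}.
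$$

The series is at most $2$. Also $Ta^{1-q/2}=ka$ and $T\le ka$. Take expectations, divide by $k$ and sum over $t$. By (4.5) we obtain $\Lambda\le C_dTa+\Lambda/2$. Since $\Lambda$ is finite, the lemma follows. ∎

**Proof of Theorem 4.1.** (i) We start with the counting argument of [16,17]. For given cuts at stage $t+1$, the dual feasible sets of the $N$ problems at stage $t$ do not depend on the state. They have finitely many basic solutions. By backward induction, only finitely many cuts can ever be generated. From some iteration on, the functions $\mathfrak Q_t$ and the outer policy $\bar\pi$ therefore remain fixed.

Let $\mathcal V_t$ be the finite set of stage $t$ states that $\bar\pi$ reaches on the SAA tree. W.p.1 every scenario is drawn infinitely often. Hence, for all large $k$, the sets $\mathcal T_t^k$ contain $\mathcal V_t$ and no longer change, so $\hat\pi^k$ no longer changes. By (2.4), $\mathfrak Q_t\ge\widetilde H_t\mathfrak Q_{t+1}$ on $\mathcal V_{t-1}$.

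We claim that $\mathfrak U_t^k\le\mathfrak Q_t$ on $\mathcal V_{t-1}$ for such $k$. This is trivial for $t=T+1$. Suppose that it holds at $t+1$, and let $s\in\mathcal V_{t-1}$. Let $\gamma^j$ and $s^j\in\mathcal V_t$ be the cost and the next state of $\bar\pi$ under $\xi_t^j$. By (4.2),

$$
\mathfrak U_t^k(s)\le\frac1N\sum_j\big[\gamma^j+\mathfrak U_{t+1}^k(s^j)\big]\le\frac1N\sum_j\big[\gamma^j+\mathfrak Q_{t+1}(s^j)\big]=\widetilde H_t\mathfrak Q_{t+1}(s)\le\mathfrak Q_t(s).
$$

This proves the claim. At the first stage it gives $\bar\vartheta_k\le\phi_1(0,\xi_1;\mathfrak Q_2)\le\tilde\vartheta$. By (4.3), $\tilde\vartheta\le\widetilde J(\hat\pi^k)\le\bar\vartheta_k$. All these quantities are thus equal.

(ii) Apply Lemma 4.2 to the independent variables $Z_j(s,f):=H_tf(s)-\phi_t(s,\xi_t^j;f)$, where $s\in\mathcal S_{t-1}$ and $f\in\mathcal C_{t+1}$ is normalized by $f(0)=0$. Their Lipschitz property follows from (A1) and (A2). We obtain $\mathbb E[\Delta_t]\le C_dr_d(N)$.

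Since $\bar\vartheta_k$ is nonincreasing, (4.3) gives

$$
\sup_{k\ge K}J(\hat\pi^k)\le\bar\vartheta_K+\sum_{t=2}^T\Delta_t.
$$

By Lemmas 4.3 and 4.4 and inequality (2.2),

$$
\mathbb E[\bar\vartheta_K]\le\vartheta^*+C_dT\big[r_d(K)+(T/K)^{2/q}\big].
$$

Both terms in brackets are at most $r_d(K/T)$. Restoring the units gives (4.4). ∎

**Remark 2.** The problem of Section 3 satisfies the assumptions of Theorem 4.1. On the very runs considered in Theorem 3.1, the expected true gap of the limiting inner policy is $O(N^{-2/7})$.

**Remark 3.** For the limiting policy in (i), the state dimension can sometimes be replaced by the dimension of the noise. Suppose that $c_t$ and $A_t$ are deterministic, and that $(B_t,b_t)$ is an affine function of a vector $\omega_t$ ranging over a compact convex subset of $[-1,1]^p$. Suppose also that $\phi_t(s,\cdot\,;f)$ is $L'$-Lipschitz in $\omega_t$ for all $s\in\mathcal S_{t-1}$ and $f\in\mathcal C_{t+1}$.

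These functions are convex in $\omega_t$ and extend to convex $L'$-Lipschitz functions on the cube. Lemma 4.2 in dimension $p$ gives $\mathbb E[\Delta_t]\le C_pL'r_p(N)$. By (i), (2.2) and (4.3), the expected true gap of the limiting policy is at most $C_pL'Tr_p(N)$, whatever the value of $d$.

## 5. Lower bounds

The *record* of a run consists of the trial states, cuts and inner values of all stages and all iterations. A rule for constructing feasible policies is *record based* if its decision at stage $t$ depends only on $\xi_{[t]}$, the samples of the stages up to $t$, the record, and independent randomization. The outer and inner policies are record based, under any stopping rule determined by the record.

**Theorem 5.1.** *Let $T\ge3$ and $d,N,M\ge1$. There is a finite family of problems satisfying (A1) and (A2), with $R=1$ and $L_2=\dots=L_T=d+1$, such that the policy $\pi$ of any record based rule satisfies*

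$$
\mathbb E[J(\pi)]-\vartheta^*\ge2^{-13}\,T\,\big(N^{-1/2}+N^{-2/d}\big)
$$

*on at least one problem of the family.*

**Proof.** We use the standard device of hidden random signs (cf. [18, Chapter 2]) and construct one family for each term. In both families the stages are grouped into pairs $(t,t+1)$ with $t$ even. There are $\lfloor(T-1)/2\rfloor\ge T/4$ pairs. The state after each pair is zero, and the remaining stages are trivial. Optimality gaps therefore add over the pairs. Different pairs receive independent uniform signs, and we bound the gap averaged over the signs. Let $\mathbf e$ be the first coordinate vector.

For the first family put $h:=1/\lceil(2N)^{1/d}\rceil$, so that $h^2\ge N^{-2/d}/16$. Divide $[0,1]^d$ into $h^{-d}\ge2N$ cubes of side $h$, with centers $a_i$ and signs $\sigma_i$. Put $\ell_i(s):=a_i^{\mathsf T}s-\frac12|a_i|^2$.

At stage $t$ a uniformly distributed index $i$ is observed. We choose $u\in[-1,1]$, move to $s=a_i+\frac h4u\mathbf e$, and pay $-\ell_i(s)$. Stage $t+1$ is deterministic and costs

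$$
Q(s):=\max_l\big\{\ell_l(s)+\tfrac h8\sigma_l\,\mathbf e^{\mathsf T}(s-a_l)\big\}.
$$

This function is $(d+1)$-Lipschitz, so (A1) and (A2) hold.

For $s$ as above and $l\ne i$, put $\alpha:=|s-a_l|\ge3h/4$ and $\beta:=|s-a_i|\le h/4$. Then

$$
\ell_i(s)-\ell_l(s)=\tfrac12(\alpha^2-\beta^2)\ge\tfrac h4(\alpha+\beta)>\tfrac h8(\alpha+\beta).
$$

Thus only piece $i$ is active in $Q$ at $s$. The pair costs $\sigma_iuh^2/32$, and its gap is $(1+\sigma_iu)h^2/32\ge0$.

The value and slope of $Q$ at a trial state involve only the sign of a sampled index. By induction over the steps of the method, the whole record is unaffected by the signs of unsampled indices. The observed index is unsampled with probability at least $1/2$. Given the sample and such an index $i$, the sign $\sigma_i$ is uniform and independent of $u$. The average gap of the pair is therefore at least $h^2/64$. The total gap is at least $2^{-12}TN^{-2/d}$.

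For the second family, at stage $t$ we choose $u\in[-1,1]$ and move to $u\mathbf e$ at no cost. At stage $t+1$ we pay $\zeta u$, where $\zeta\in\{-1,1\}$ has mean $\sigma\mu$ and $\mu:=1/(2\sqrt N)$. The gap of the pair is $\mu(1+\sigma u)$.

The decision $u$ depends on $\sigma$ only through the $N$ sampled values of $\zeta$. The Kullback–Leibler divergence between the two possible laws of this sample is

$$
N\mu\ln\frac{1+\mu}{1-\mu}\le3N\mu^2=\tfrac34.
$$

By Pinsker's inequality, their total variation distance is at most $\sqrt{3/8}<2/3$. Hence $|\mathbb E[\sigma u]|\le2/3$, and the average gap of the pair is at least $\mu/3$. The total gap is at least $T/(24\sqrt N)$.

The union of the two families has the stated property. ∎

Rescaling states and costs gives the same bound for arbitrary $L$ and $R$, with the factor $LR/(d+1)$. Theorems 4.1 and 5.1 thus determine the best worst-case gap of record based rules for $T\ge3$ and fixed $d\ne4$. It is of order

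$$
LR\,T\,\big(N^{-1/2}+N^{-2/d}\big).
$$

For $d=4$ the upper and lower bounds differ by a logarithmic factor.

## 6. Discussion

Finite convergence on the SAA problem does not by itself justify using the cutting plane policy on the true problem. Theorem 3.1 shows that the two optimality properties can be entirely unrelated. The example is asymptotic and its constants are large, so it does not indicate how often this happens in applications. It does show that any consistency result for the outer policy needs assumptions beyond (A1) and (A2).

The inner policy has a guarantee under those two assumptions alone. The finite convergence in Theorem 4.1(i) may take extremely long, but there is no need to wait for it. After $TN$ iterations, further work cannot improve the worst-case order of the true gap, except possibly by a logarithm when $d=4$. We do not claim that $TN$ is the smallest such number.

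The construction requires known constants $L_t$. The bound is linear in $T$ when $L$ and $R$ do not grow with the horizon, and its constant depends on $d$.

The term $N^{-2/d}$ in Theorem 5.1 comes from evaluating the cost-to-go functions only at states reached by subsampling. The lower bound does not apply to methods that draw new forward scenarios from the true distribution, as in [9], or that solve the remaining stages again after each observation. The logarithm at $d=4$ remains open, and so does an analogue of (4.4) for the risk averse formulation of [17, Section 4].

## References

[1] R. Baucke, A. Downward, G. Zakeri, A deterministic algorithm for solving multistage stochastic programming problems, Optimization Online, 2017.

[2] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Mathematical Journal 17 (1976) 393–398.

[3] R.M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, Journal of Functional Analysis 1 (1967) 290–330.

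[4] Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor, Tight regret bounds for model-based reinforcement learning with greedy policies, Advances in Neural Information Processing Systems 32, 2019.

[5] M. Forcier, V. Leclère, Trajectory following dynamic programming algorithms without finite support assumptions, Journal of Convex Analysis 30 (2023) 951–999.

[6] P. Girardeau, V. Leclère, A.B. Philpott, On the convergence of decomposition methods for multistage stochastic convex programs, Mathematics of Operations Research 40 (2015) 130–145.

[7] A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.

[8] G. Lan, Complexity of stochastic dual dynamic programming, Mathematical Programming 191 (2022) 717–754.

[9] V. Leclère, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713, 2026.

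[10] V. Leclère, P. Carpentier, J.-Ph. Chancelier, A. Lenoir, F. Pacaud, Exact converging bounds for stochastic dual dynamic programming via Fenchel duality, SIAM Journal on Optimization 30 (2020) 1223–1250.

[11] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability 18 (1990) 1269–1283.

[12] L. Merabet, B.F.P. da Costa, V. Leclère, Policy with guaranteed risk-adjusted performance for multistage stochastic linear problems, Optimization Online, 2024.

[13] H. Park, Z. Jia, G.A. Hanasusanto, Data-driven stochastic dual dynamic programming: performance guarantees and regularization schemes, Optimization Online, 2022.

[14] M.V.F. Pereira, L.M.V.G. Pinto, Multi-stage stochastic optimization applied to energy planning, Mathematical Programming 52 (1991) 359–375.

[15] A.B. Philpott, V.L. de Matos, E.C. Finardi, On solving multistage stochastic programs with coherent risk measures, Operations Research 61 (2013) 957–970.

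[16] A.B. Philpott, Z. Guan, On the convergence of stochastic dual dynamic programming and related methods, Operations Research Letters 36 (2008) 450–455.

[17] A. Shapiro, Analysis of stochastic dual dynamic programming method, European Journal of Operational Research 209 (2011) 63–72.

[18] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[19] S. Zhang, X.A. Sun, Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization, Mathematical Programming 196 (2022) 935–985.

[20] S. Zhang, X.A. Sun, On distributionally robust multistage convex optimization: data-driven models and performance, arXiv:2210.08433, 2022.
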